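# Treewidth and the Exact Resilience of Rational Binary Consensus against Coalitions with a Side Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every connected network $G$, we find the largest coalition of rational agents that consensus with uniform binary inputs can withstand when the coalition has a side channel. We assume a known topology, private links, unbounded computation and solution preference. In a synchronous network the answer is the treewidth of $G$. The only exceptions are the complete networks of even size $n$, where it is $n-2$. In an asynchronous network the answer is the strict bramble number of $G$ minus one. The same formulas hold, without exceptions, for fair leader election.

We also treat coalitions that can use only the network links. For synchronous algorithms with finite randomness, on networks of bounded degree, their resilience is bounded exactly when both the treewidth and the length of geodesic cycles are bounded.

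## I. INTRODUCTION

Rational agents follow a distributed algorithm only as long as they cannot profit by deviating. In consensus, they want agreement to be reached but may favor one of the values. A basic question is how large a coalition of such agents a given network can tolerate.

Throughout, $G=(V,E)$ is a connected graph on $n\ge2$ agents. Each agent knows $G$ and its own position. Links are private and reliable, messages are finite strings, and computation is unbounded. The *private data* $\omega_v$ of agent $v$ consists of its input and its coins, and is independent of the data of the others. An algorithm is *finite* if each $\omega_v$ takes finitely many values, all with positive probability. Decisions are irrevocable.

In a *synchronous* network, the messages of a round, including those of cheaters, depend only on what was received in earlier rounds. An *asynchronous* network follows a schedule fixed in advance. Each event is either a step of one agent, which reads its buffer and sends messages, or the delivery of the pending messages of one link to their buffers. Every such event recurs infinitely often. The requirements below must hold for every schedule.

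**Definition 1** (Agreement Algorithm). *In an agreement algorithm, if all agents comply, then with probability 1 they all decide the same value from a finite set $O$. We write $q_a$ for the probability of the value $a$. The algorithm is nontrivial if every $q_a<1$. It solves consensus if the decision is always the input of some agent. It solves fair leader election if $O=V$ and $q$ is uniform.*

A consensus algorithm is nontrivial whenever two different unanimous input vectors have positive probability.

**Definition 2** ($k$-Strong Equilibrium). *When a coalition $C$ deviates, the outcome is $a$ if all agents outside $C$ decide $a$, and is $\bot$ if there is no such $a$. A utility $u$ has solution preference if $u(\bot)\le u(a)$ for all $a\in O$. An algorithm is a $k$-strong equilibrium if, for all such utilities, all $|C|\le k$ and all inputs of $C$, no deviation raises the expected utility of any member of $C$. The resilience of a problem on $G$ is the largest $k\le n-1$ for which such an algorithm exists.*

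**Definition 3** (Side Channel). *A coalition has a side channel if its members know one another's private data and all messages delivered to any of them. It is confined if its members may plan ahead, but communicate during the run only over the links of $G$.*

Abraham, Dolev and Halpern [2] obtained resilience $n-1$ for leader election in synchronous rings and complete networks. They also found the threshold $k<n/2$ for asynchronous complete networks. Afek *et al.* [3] took up consensus. Jacob-Fanani and Harel [1] showed that, with uniform binary inputs, resilience $n-1$ forces the parity rule and is impossible for even $n$. They also gave resilience $n-2$ for even synchronous rings. The sequel [4] reduces deterministic $(n-1)$-resilient consensus to an input-sharing problem on the network. Yifrach and Mansour [5] ruled out asynchronous resilience $k$ for networks that can be simulated by a tree with at most $k$ agents per node. The ring results concern confined coalitions. To our knowledge, the resilience of a general network has not been determined for either kind of coalition.

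In this paper we determine it for coalitions with a side channel. Write $\mathrm{tw}$ for treewidth and $\mathrm{sbn}$ for the strict bramble number. With uniform binary inputs, the resilience of consensus is

$$\mathrm{tw}(G)\ \text{ if synchronous},\qquad \mathrm{sbn}(G)-1\ \text{ if asynchronous}.$$

The parity obstruction of [1] gives the only exception: the synchronous complete network of even size. Some values follow.

| Network | Synchronous | Asynchronous |
|---|---|---|
| tree, $n\ge3$ | $1$ | $0$ |
| ring | $2$ | $1$ |
| $m\times m$ grid, $m\ge2$ | $m$ | $m-1$ |
| 3-regular expander | $\Theta(n)$ | $\Theta(n)$ |
| complete | $n-1$ ($n$ odd), $n-2$ ($n$ even) | $\lceil n/2\rceil-1$ |

Unlike in Byzantine agreement [9], connectivity is not the limit. A coalition may isolate some agents and mislead them, but it profits only if all honest agents reach the value it wants.

We prove the impossibility (II), describe the structure of all finite binary solutions (III), give a matching algorithm (IV), and deduce the thresholds (V). We then return to the confined coalitions of [1]. For finite synchronous algorithms on networks of bounded degree, long geodesic cycles are the only other source of unbounded resilience (VI). Until then, every coalition has a side channel.

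## II. IMPOSSIBILITY BEYOND THE WIDTH OF THE NETWORK

**Definition 4** (Decompositions and Brambles). *Assign a bag $X_\alpha\subseteq V$ to each node $\alpha$ of a tree, so that the bags containing any given agent form a nonempty subtree. This is a tree decomposition if the two ends of every link lie in one bag. It is a lenient tree decomposition if they lie in one bag or in two adjacent bags.*

*A bramble is a family of nonempty connected subsets of $V$, any two of which intersect or are joined by a link. It is strict if any two intersect. Its order is the least size of a set meeting all its members.*

We use two known duality theorems.

* The minimum, over tree decompositions, of the largest bag size equals the maximum order of a bramble [6]. This number is $\mathrm{tw}(G)+1$.
* The minimum, over lenient tree decompositions, of the largest bag size equals the maximum order of a strict bramble [8]. This number is $\mathrm{sbn}(G)$. It appears earlier in [7] as the thicket number.

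Call a decomposition *suitable* if it is a tree decomposition of a synchronous network or a lenient tree decomposition of an asynchronous one.

In an asynchronous network we call each step a round, so only one agent speaks in a round. Sections II and III use the *round-robin schedule*, in which agents step in cyclic order and all messages are delivered after each step.

**Definition 5** (Forcing Probability). *An environment for $K\subseteq V$ is a rule, possibly randomized, that chooses the messages sent to $K$ by the outside agents speaking in each round. It sees the messages that left $K$ in earlier rounds. Let $U_a(K)$ be the supremum, over environments, of the probability that all agents of $K$ decide $a$ when they comply. Put $U_a(\emptyset)=1$.*

If $K\subseteq K'$, an environment for $K$ can simulate $K'\setminus K$ together with any environment for $K'$. Hence, under every schedule,

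$$(1)\qquad U_a(K)\ \ge\ U_a(K')\ \ge\ U_a(V)=q_a .$$

**Theorem 1** (Impossibility). *Take a nontrivial agreement algorithm and a suitable decomposition with $N$ bags.*

1. *For every $a$ with $q_a>0$, some bag $X$ has $U_a(V\setminus X)\ge q_a^{1-1/N}>q_a$. In particular, if all bags have size at most $k\le n-1$, the algorithm is not a $k$-strong equilibrium.*
2. *If the algorithm is finite and $O=\{0,1\}$, then $U_a(V\setminus X)=1$ for some bag $X$ and some $a$.*

**Lemma 1.1.** *If $U_a(V\setminus C)\le q_a$ for all $a$, then no member of $C$ gains by a deviation. This holds under every schedule. If $U_a(V\setminus C)>q_a$ for some $a$, in a synchronous network or under round-robin, then for some utilities and inputs all members of $C$ gain.*

*Proof.* Fix the inputs of $C$. Any behavior of $C$ is an environment for $V\setminus C$, so it produces each outcome $a$ with some probability $p_a\le q_a$. Under compliance $\sum_a p_a=1$, and so $p_a=q_a$. The expected utility is $u(\bot)+\sum_a p_a\,(u(a)-u(\bot))$, which by solution preference is largest under compliance.

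Conversely, let all members of $C$ have utility 1 for $a$ and 0 otherwise. For some inputs of $C$, compliance gives at most $q_a$. Using its side channel, $C$ can run any environment for $V\setminus C$ and obtain more. ∎

Call two sets of agents *apart* if they are disjoint and, in a synchronous network, no link joins them. The next lemma extends to networks the product bound for two-party coin flipping (Kitaev's bound; see [10]).

**Lemma 1.2.** *If $K$ and $L$ are apart, then $U_a(K\cup L)\le U_a(K)\,U_a(L)$. Equality holds if no link joins them.*

*Proof.* Fix a horizon $T$. A *history* $h$ of $K$ lists the messages entering and leaving $K$ in the first $t\le T$ rounds. Let $\Omega_K(h)$ be the set of private data of $K$ that produce the outgoing messages of $h$ when given its incoming messages. We consider only histories for which this set has positive probability.

Let $W_K(h)$ be the supremum, over environments for the remaining rounds, of the probability given $\Omega_K(h)$ that all of $K$ decides $a$ by round $T$. The conditional law of the next outgoing messages $y$ is determined by $h$. An environment may send any messages $m$ next and then continue nearly optimally. Therefore

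$$(2)\qquad W_K(h)\ \ge\ \mathbb E_y\,W_K(h,m,y)\quad\text{for every } m .$$

Now fix a deterministic environment for $K\cup L$. Randomized environments are averages of these. A possible pair of histories $(h_K,h_L)$ occurs exactly when the private data lie in $\Omega_K(h_K)\times\Omega_L(h_L)$. Given the pair, the data of $K$ and $L$ are thus independent, with the laws used above.

We claim that $W_K(h_K)W_L(h_L)$ is a supermartingale.

**Case 1:** The network is synchronous. No link joins $K$ and $L$, so the next incoming messages $m_K,m_L$ are determined by the past. The outgoing messages $y_K,y_L$ are conditionally independent. Apply (2) to each factor.

**Case 2:** The network is asynchronous. One of the sets, say $L$, is silent in the next round. By (2), $W_L$ does not increase, whatever $L$ receives. Also $m_K$ is determined by the past, so (2) applies to $W_K$.

At time $T$ the product is the conditional probability that all of $K\cup L$ has decided $a$. At time 0 it is at most $U_a(K)U_a(L)$. Letting $T\to\infty$ proves the inequality. If no link joins the sets, running an independent environment for each gives the reverse inequality. ∎

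The following lemma is a network form of the classical fact that one of two alternating players can force the result of a coin toss. That fact is also the basis of the impossibility proof in [5].

**Lemma 1.3.** *Suppose the algorithm is finite and $O=\{0,1\}$. If $K$ and $L$ are apart, then $U_0(K)=1$ or $U_1(L)=1$.*

*Proof.* Choose $T$ so that in every compliant run all agents decide by round $T$. Suppose $U_1(L)<1$, and define $W_L$ as above for the value 1. Initially $W_L<1$.

We build an environment for $K$. It simulates the agents outside $K\cup L$ faithfully, with arbitrary fixed private data. It invents the messages of $L$ so as to keep $W_L<1$. In a round in which $L$ speaks, no message enters $L$ from $K$, so the environment knows the incoming messages $m$ of $L$. By (2), some $y$ of positive probability keeps $W_L<1$. In a round in which $L$ is silent, $W_L$ cannot increase.

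After round $T$ there is therefore some $\omega_L\in\Omega_L(h_L)$ with which not all of $L$ decides 1. Consider the compliant run with this $\omega_L$, the true data of $K$, and the fixed data of the others. Its common decision is 0, and $K$ receives in it exactly the messages that our environment sent. So $K$ decides 0. ∎

**Proof of Theorem 1.** For adjacent tree nodes $\alpha,\beta$, let $D_{\alpha\beta}$ be the set of agents all of whose bags lie on $\beta$'s side of the edge $\alpha\beta$. Definition 4 gives two facts.

* $V\setminus X_\alpha$ is the disjoint union of the sets $D_{\alpha\beta}$ over the neighbors $\beta$ of $\alpha$, and no link joins two of these sets.
* $D_{\alpha\beta}$ and $D_{\beta\alpha}$ are apart.

The tree has $N-1$ edges, so Lemma 1.2 and (1) give

$$\prod_\alpha U_a(V\setminus X_\alpha)=\prod_{\text{edges }\alpha\beta}U_a(D_{\alpha\beta})\,U_a(D_{\beta\alpha})\ \ge\prod_{\text{edges }\alpha\beta}U_a(D_{\alpha\beta}\cup D_{\beta\alpha})\ \ge\ q_a^{N-1}.$$

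One of the $N$ factors on the left is at least $q_a^{1-1/N}$. With Lemma 1.1, this proves part 1.

Suppose part 2 fails. By Lemma 1.2, every $\alpha$ has neighbors $\beta,\gamma$ with $U_0(D_{\alpha\beta})<1$ and $U_1(D_{\alpha\gamma})<1$. Lemma 1.3 forces $\beta=\gamma$. Let $\alpha$ select the edge $\alpha\beta$. There are more nodes than edges, so some edge is selected from both ends. For this edge, $U_0(D_{\alpha\beta})<1$ and $U_1(D_{\beta\alpha})<1$, contradicting Lemma 1.3. ∎

*Remark.* As in the proof of [1, Theorem 1], we credit a coalition with outcome $a$ even if no true input was $a$. In [4] such a run is erroneous. That convention only helps our algorithms, and the impossibility above survives it for finite binary consensus with uniform inputs. Indeed, forcing $a$ is still profitable unless the algorithm decides $a$ whenever some input is $a$. In that case, one agent that prefers $1-a$ gains by concealing an input $a$.

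## III. EVERY FINITE BINARY SOLUTION CONTAINS A BRAMBLE

**Definition 6** (Balanced Rule). *A rule is a function $f$ of independent finite-valued variables $(x_v)_{v\in V}$, where $x_v$ consists of the input of $v$, if any, and some coins of $v$. It is valid if its value is always one of the inputs. It is balanced on $B\subseteq V$ if its distribution is unchanged by any fixing of the variables outside $B$.*

**Theorem 2** (Structure of Solutions). *Let the inputs be independent, nonconstant bits, with arbitrary biases, and let $k\le n-1$. A finite synchronous $k$-strong equilibrium for consensus exists if and only if some valid rule is balanced on every member of some bramble of order greater than $k$. The same holds for asynchronous networks and strict brambles.*

*Proof.* Sufficiency follows from Theorem 3 below. For necessity, take such an equilibrium. Call $K$ *firm* if $U_a(K)=q_a$ for both values of $a$.

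Let $|C|\le k$. By Lemma 1.1 and (1), $V\setminus C$ is firm. By Lemma 1.2, there are components $K_0,K_1$ of $G-C$ with $U_0(K_0)<1$ and $U_1(K_1)<1$. By Lemma 1.3, $K_0=K_1$, and every other component has $U_0=U_1=1$. Lemma 1.2 now shows that $K_0$ is firm.

By Lemma 1.3, no two firm sets are apart. The connected firm sets therefore form a bramble, which is strict in the asynchronous case. Every set of size at most $k$ misses a member, so the order exceeds $k$.

Let $f(\omega)$ be the decision in the compliant run on private data $\omega$. This is a valid rule. Fixing the data outside a firm set $B$ defines an environment for $B$. Under it, $\mathbb P(f=a)\le q_a$ for each $a$. Both sides sum to 1, so equality holds and $f$ is balanced on $B$. ∎

## IV. A $k$-STRONG EQUILIBRIUM FROM A BRAMBLE

**Theorem 3** (The Bramble Algorithm). *Let $\mathcal B$ be a bramble of order greater than $k$, and let $f$ be a rule, with any finite range, that is balanced on every member of $\mathcal B$. Then there is a finite synchronous $k$-strong equilibrium in which all agents decide $f(x)$ within $2n-1$ rounds. If $\mathcal B$ is strict, there is also a finite asynchronous $k$-strong equilibrium deciding $f(x)$.*

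Each member of $\mathcal B$ will act as one virtual player, an idea familiar from secure computation [11]. The virtual players can all reach one another directly, and every coalition of size at most $k$ misses one of them entirely.

Add $V$ to $\mathcal B$. This preserves the hypotheses and puts every agent in some member. Identify the range of each $x_i$ with a cyclic group. For each ordered pair of distinct members $B,B'$, fix agents

$$\mathrm{taker}(B,B')\in B,\qquad \mathrm{giver}(B,B')\in B'.$$

Choose them equal if $B$ and $B'$ intersect, and adjacent otherwise.

To *broadcast inside $B$* is to send an item along a fixed spanning tree of $G[B]$, labelled with $B$, its origin and its purpose. An agent accepts and forwards each item once, and only from its tree neighbor in the direction of the origin. It forwards items regardless of which line it is executing. Malformed contents are read as zeros. In a synchronous network, so are items that are missing at their deadline.

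**Algorithm 1** (code for agent $i$):

```
     do_agreement(x_i):
1        choose (x[i,B] : B ∋ i) uniformly, subject to their sum being x_i
2        for each B ∋ i: broadcast x[i,B] inside B
3        for each B ∋ i: collect s[B] := (x[j,B] : j ∈ B)
4        whenever i = giver(B,B'): hand s[B'] to taker(B,B')
5        whenever i = taker(B,B'): store what was handed over as copy[B,B']
6        if the network is asynchronous:
7            for each B ∋ i: broadcast READY inside B
8            for each B ∋ i: wait for the READY broadcast of every j ∈ B
9        for each B ∋ i: broadcast x_i and each copy[B,B'] held by i inside B
10       for each B ∋ i: collect these broadcasts and set
11           y[B]_j := x_j                                for j ∈ B
12           y[B]_j := sum of copy[B,B']_j over B' ∋ j    for j ∉ B
13       if f(y[B]) is the same for all B ∋ i: decide it
14       else: abort
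```

In a synchronous network, lines 2–3 occupy rounds $1,\dots,n-1$. Lines 4–5 occupy round $n$, and lines 9–10 occupy the next $n-1$ rounds. In an asynchronous network the bramble is strict, so lines 4–5 are local operations.

**Lemma 3.1.** *If all agents comply, they all decide $f(x)$.*

*Proof.* All broadcasts complete, and every $\mathrm{copy}[B,B']$ equals $s[B']$. The shares of $x_j$ sum to $x_j$, so $y[B]=x$ for every $B$. ∎

**Lemma 3.2.** *For every $B\in\mathcal B$, every $a$ and every schedule, $U_a(B)\le q_a$.*

*Proof.* Fix a deterministic environment for $B$, and write $x_B=(x_i)_{i\in B}$. For each $i\in B$, the shares $x[i,B']$ with $B'\ne B$ are jointly uniform whatever $x_i$ is. Together these shares are independent of $x_B$. Fix them all.

Until some agent of $B$ reaches line 9, $x_B$ affects only the shares $x[i,B]$. In lines 2–3 these shares travel only on links inside $B$. They do not affect the timing of any message or the contents of any other item. We claim that the values $\mathrm{copy}[B,B']$ do not depend on $x_B$.

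**Case 1:** The network is synchronous. Nothing that leaves $B$ in rounds $1,\dots,n-1$ depends on $x_B$. Hence nothing that enters $B$ in rounds $1,\dots,n$ does. Each $\mathrm{copy}[B,B']$ was either collected under the label $B'$ before round $n$, or received from outside $B$ in round $n$.

**Case 2:** The network is asynchronous. Line 4 sends no message. So nothing that leaves or enters $B$ depends on $x_B$ until the first agent of $B$ passes line 8. If none ever does, then none decides. Otherwise, by that time every agent of $B$ has broadcast READY, and so has already stored its copies.

The broadcasts inside $B$ in line 9 involve only complying agents. Thus every agent of $B$ that decides has $y[B]=(x_B,z)$, for one fixed vector $z$, and decides $f(x_B,z)$. Since $f$ is balanced on $B$, this value is $a$ with probability $q_a$. ∎

**Proof of Theorem 3.** A coalition $C$ of size at most $k$ misses some $B\in\mathcal B$. By (1) and Lemma 3.2, $U_a(V\setminus C)\le U_a(B)\le q_a$ for all $a$. Apply Lemmas 1.1 and 3.1. ∎

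## V. THE EXACT RESILIENCE OF EVERY NETWORK

**Theorem 4** (Exact Resilience). *Against coalitions with a side channel, the following hold.*

1. *The resilience of fair leader election is $\mathrm{tw}(G)$ in a synchronous network and $\mathrm{sbn}(G)-1$ in an asynchronous one.*
2. *Consensus with uniform binary inputs has the same resilience, except in a synchronous complete network of even size, where it has resilience $n-2$.*
3. *Let the inputs be i.i.d. and nonconstant, over any finite set. The numbers in part 1 are upper bounds for consensus. Moreover, if the complete network on $\mathrm{tw}(G)+1$ agents has a finite synchronous $k$-strong equilibrium for consensus, with $k\le\mathrm{tw}(G)$, then so does $G$.*

*Proof.* Theorem 1, applied to an optimal suitable decomposition, gives the upper bounds $\mathrm{tw}(G)$ and $\mathrm{sbn}(G)-1$ in all three parts. For the lower bounds, let $\mathcal B$ be a bramble of order $\mathrm{tw}(G)+1$ in the synchronous case, and a strict bramble of order $\mathrm{sbn}(G)$ in the asynchronous case.

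**Part 1.** Identify $V$ with $\mathbb Z_n$ and let each $x_v$ be uniform in $\mathbb Z_n$. The rule $\sum_v x_v$ is balanced on every nonempty set. Apply Theorem 3.

**Part 2.** Suppose $P\subseteq V$ has odd size and meets every member of $\mathcal B$. The parity of the inputs of $P$ is then valid and balanced on every member, so Theorem 3 applies.

For odd $n$, take $P=V$. For even $n$, take $P=V\setminus\{v\}$, where $\{v\}\notin\mathcal B$. Such a $v$ exists unless all singletons belong to $\mathcal B$. That can happen only if $G$ is complete and $\mathcal B$ is not strict.

In the synchronous complete network of even size, $n-1$ singletons form a bramble of order $n-1$. Taking $P$ to be their union gives resilience $n-2$. The impossibility of $n-1$ is the theorem of [1], and here is a short proof. Let $F(x)$ be the probability of deciding 1 on input vector $x$. Lemma 1.1 with $C=V\setminus\{v\}$ gives

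$$F(x)+F(x\oplus e_v)=2q_1\quad\text{for all } x \text{ and } v.$$

So $F$ is constant on vectors of even weight. But validity requires $F(0,\dots,0)=0$ and $F(1,\dots,1)=1$.

**Part 3.** Let $H$ be a set of size $\mathrm{tw}(G)+1$ meeting every member of $\mathcal B$. For $|C|\le k$, the members that miss $C$ all lie in one component $K(C)$ of $G-C$. Each $K(C)$ contains a member of $\mathcal B$, so the sets $K(C)$ form a bramble. Its order exceeds $k$.

The set $C\cup(H\cap K(C))$ meets every member of $\mathcal B$, so it has at least $|H|$ elements. Hence

$$|H\setminus K(C)|\le|C|\le k .$$

Let $f$ be the decision function of the given equilibrium on the complete network, with its arguments assigned to the agents of $H$. As in the last paragraph of the proof of Theorem 2, fixing at most $k$ arguments does not change the distribution of $f$. So $f$ is valid and balanced on every $K(C)$. Apply Theorem 3. ∎

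## VI. COALITIONS CONFINED TO THE NETWORK

A ring has treewidth 2, yet it withstands much larger confined coalitions, because their information must travel around it. Call a cycle $Z$ of $G$ *geodesic* if distances between its vertices are the same in $Z$ as in $G$.

**Theorem 5** (Confined Coalitions). *Consider finite synchronous algorithms for consensus with uniform binary inputs. Let $\kappa(G)$ be the largest resilience they attain against confined coalitions.*

1. *We have $\kappa(G)\ge\mathrm{tw}(G)-1$. If $G$ has a geodesic cycle of length $\ell$, then $\kappa(G)\ge\lfloor\ell/4\rfloor$.*
2. *Suppose $G$ has a tree decomposition in which agents of a common bag are at distance at most $d\ge1$ in $G$. For every algorithm there is a bag $X$ such that the agents within distance $4d$ of $X$, as a confined coalition, can force some fixed value on all other agents with probability 1.*
3. *On a class of networks of bounded degree, $\kappa$ is bounded if and only if both the treewidth and the length of geodesic cycles are bounded.*

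**Lemma 5.1.** *If $Z$ is a geodesic cycle of length $\ell$ and $1\le k\le\ell/4$, then $\kappa(G)\ge k$.*

*Proof.* Orient $Z$. Let $P$ be $Z$ or $Z$ minus one agent, whichever has odd size. We circulate the inputs as in [3]. In round 1, each agent of $Z$ sends its input to its successor. In rounds $2,\dots,\ell-1$ it forwards the bit just received from its predecessor, with 0 as the default. It ignores all other messages, and decides the parity of the bits it holds for $P$. Agents outside $Z$ are silent in these rounds. Afterwards a fixed agent of $Z$ sends them the result along a spanning tree.

Let $|C|\le k$. For each component $Q$ of $G[C]$ that meets $Z$, choose an agent of $Q\cap Z$. Let $I_Q$ be the arc of $Z$ of radius $|Q|-1$ around it. Since $Z$ is geodesic, $I_Q$ contains $Q\cap Z$. The arc has fewer than $\ell/2$ links, so it contains a shortest path between any two of its agents. Together the arcs cover fewer than $2k\le\ell/2$ agents. Choose $v\in P$ outside all of them. Then $v\notin C$.

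Suppose the input of $v$ can affect a bit that $v$ accepts in the first $\ell-1$ rounds. Then there is a walk from the successor of $v$ to its predecessor that avoids $v$ and has at most $\ell-3$ links. Each of its links is a forward link of $Z$ or a link inside $C$.

Every maximal stretch of links inside $C$ has both ends in some $Q\cap Z$. Replace it by a shortest path inside $I_Q$. The result is a walk in $Z-v$, of length at most $\ell-3$, between the two neighbors of $v$. Their distance in $Z-v$ is $\ell-2$, a contradiction.

So $v$ decides a uniform bit, whatever the inputs and behavior of $C$. Each outcome has probability at most $1/2$, and the first paragraph of the proof of Lemma 1.1 applies. ∎

The next lemma is a standard layering argument (compare [13]).

**Lemma 5.2.** *Let $X$ be a nonempty bag of a decomposition as in part 2. Let $K$ be a component of the subgraph induced by the agents at distance more than $2d$ from $X$. Let $S$ be the set of neighbors of $K$ outside $K$. Then any two agents of $S$ are at distance at most $3d$.*

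*Proof.* Let $b,b'\in S$. Both are at distance exactly $2d$ from $X$. Choose a bag containing $b$ and a bag containing $b'$. Let $Y$ be the bag at the median, in the tree, of these two bags and $X$.

The bags meeting a path of $G$ form a subtree. So $Y$ contains an agent $p$ of a $b$–$b'$ path with interior in $K$. It also contains agents $s$ and $s'$ of shortest paths from $b$ and $b'$ to $X$. Since $\mathrm{dist}(p,X)\ge2d$, we have $\mathrm{dist}(s,X)\ge d$, and so $\mathrm{dist}(b,s)\le d$. Likewise $\mathrm{dist}(b',s')\le d$. Finally, $\mathrm{dist}(s,s')\le d$. ∎

**Proof of Theorem 5.** Part 1 follows from Lemma 5.1 and the finite algorithms of Theorem 4.

For part 2, Theorem 1 gives a bag $X$ and a value $a$ with $U_a(V\setminus X)=1$. The bag is nonempty because $q_a<1$. Since the algorithm is finite, the success probabilities of deterministic environments take finitely many values. So some deterministic environment $\mathcal E$ forces $a$ for all private data.

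Let $C$ be the set of agents within distance $4d$ of $X$, and take $K,S$ as in Lemma 5.2. By that lemma, shortest paths between agents of $S$ lie in $C$.

Consider a virtual run in which $K$ uses its true private data, the rest of $V\setminus X$ uses data fixed in advance, and $\mathcal E$ replaces $X$. In this run all of $K$ decides $a$. The coalition reproduces the run for $K$ as follows. Its members in $K$ execute the algorithm faithfully. Each $b'\in S$ relays everything it receives from $K$ to every $b\in S$ along a shortest path, as extra data on links inside $C$. Each $b\in S$ computes its virtual messages to $K$ by local simulation and sends them.

We check that $b$ learns in time what it needs. The only unknowns in its simulation are the messages from $K$ to $S$. Suppose such a message reaches $b'$ in round $t$. In the virtual run, its influence advances one link per round, except within $\mathcal E$. A route from $b'$ to $b$ through $\mathcal E$ uses at least $4d\ge\mathrm{dist}(b',b)$ links. So the message cannot affect the virtual state of $b$ before the end of round $t+\mathrm{dist}(b',b)$. By then the relay has delivered it.

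The coalition does this for all components $K$ in parallel, with a separate virtual run for each. Every agent outside $C$ lies in one of these components, and so decides $a$.

For part 3, if $\kappa$ is bounded then so are both parameters, by part 1. For the converse we use a theorem of Diestel and Müller [12]. It states that a connected graph has a tree decomposition into connected bags of size at most $s$, where $s$ depends only on bounds for its treewidth and for the length of its geodesic cycles. Apply part 2 with $d=s$. With bounded degree, the resulting coalition has bounded size. Either it is all of $V$, in which case $n$ is bounded, or it profits by forcing its value. ∎

For example, the $2\times m$ ladder has a decomposition into its squares, with $d=2$. So against every finite synchronous algorithm, some 36 or fewer confined agents can force a value, however long the ladder is. Yet the ladder is 2-connected and contains a spanning ring, whose own resilience is linear in $n$. Against confined coalitions, adding links can destroy resilience.

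## VII. CONCLUSION

Against coalitions with a side channel, the resilience of fair leader election and of consensus with uniform binary inputs is now known for every connected network. It is the treewidth in the synchronous model, apart from consensus on even complete networks. In the asynchronous model it is the strict bramble number minus one. A decomposition supplies the attack and a bramble supplies the algorithm.

Two questions remain. The communication of Algorithm 1 grows with the number of bramble members, and brambles of optimal order can require exponentially many [14]. We do not know whether the exact thresholds can always be reached with polynomial communication. For confined coalitions, we have decided only when the resilience of finite synchronous algorithms is bounded, and only for bounded degree. Its exact value is open.
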